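# Lines of Action on the Infinite Board is Undecidable with a Fixed Number of Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hex, Havannah and TwixT add a piece to the board at every turn, and all three are PSPACE-complete. Lines of Action is a connection game in which the pieces move instead. Bonnet, Jamain and Saffidine left its complexity open, including its membership in PSPACE.

We study whether White can force a win from an arbitrary given position. On the infinite board this is undecidable, even with a fixed number of pieces, all but three of which stand on fixed cells. On the $n\times n$ board, a fixed number of pieces makes the problem EXPTIME-complete when $n$ and the coordinates are written in binary. Moreover, for every $d$, the endgames with some fixed number of pieces cannot be solved in time $O(n^d)$. When the board is given cell by cell and the number of pieces may grow, the problem is EXPTIME-complete as well.

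These results come from one reduction from games on counter machines, in which White's threats force a distant formation of three black pieces to crawl across the board.

## 1 Introduction

In most connection games, a piece stays where it is placed. The length of a game is then bounded by the size of the board, and the winner can be found in polynomial space. Reisch proved that Hex is PSPACE-complete [9]. Bonnet, Jamain and Saffidine did the same for Havannah and TwixT [2], and later for Slither [3].

Lines of Action, invented by Claude Soucie and described by Sackson [10], works differently. The players move their pieces and try to gather them in one group. The game is an established benchmark for tree search [12], and its $6\times6$ version has been solved [11]. The conclusion of [2] asks for its complexity and points out that it might not belong to PSPACE. We know of no published hardness result for it.

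Games with moving pieces raise two further questions. The first concerns endgames. With $K$ pieces on an $n\times n$ board, a table of all positions can be computed in time $n^{O(K)}$. Must the exponent grow with $K$? It must for certain pebble games [1], but there the input includes the structure on which the pebbles move. The second question is whether any algorithm exists once the edges of the board are removed.

For chess, the second question was answered more than forty years after the proof of EXPTIME-completeness [7]. Brumleve, Hamkins and Schlicht conjectured that finite positions of infinite chess are undecidable [4]. A recent preprint proves this with a fixed number of pieces by building a counter machine, and in fact obtains $\Pi^1_1$-completeness [6]. It is the closest result to ours that we know of.

We answer all three questions for Lines of Action. With a suitable fixed number of pieces, the game is undecidable on the infinite board (Theorem 1). On finite boards, the exponent needed for endgames is unbounded, without any complexity assumption. The usual $n\times n$ generalization is EXPTIME-complete, so it lies in PSPACE only if PSPACE = EXPTIME (Theorem 2). The input is always an arbitrary position, which need not be reachable from the standard setup.

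As in the Havannah reduction of [2], play is driven by threats. The difficulty is that a player who threatens to connect has all their pieces close together, and so cannot store a large number. We therefore give the players different roles. White is almost connected, is confined to a cage, and runs the program. Black is scattered and holds the counters. White commands the distant black pieces by making two threats along parallel rows, which Black can parry only by moving a piece from one row to the other.

## 2 Lines of Action

The board is $\mathbb Z^2$ or an $n\times n$ square, and it holds finitely many white and black pieces. A *line* is a row, a column, a diagonal ($x-y$ constant) or an antidiagonal ($x+y$ constant). Its *load* is the number of pieces of either color on it. Distances along a line are counted in cells.

The players alternate moves. A piece moves along a line through it, in either direction, by exactly the load of that line. It may jump over friendly pieces but not over enemy pieces. It may land on an enemy piece, which is captured, but not on a friendly piece. A player wins when all their pieces form one group, two cells being adjacent if they share a side or a corner. Endless play is a draw.

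Published rules differ on simultaneous connection, on whether a player without a move passes or loses, and on draws by repetition. Our proofs hold for each of these choices. In particular, a player who can force a win can do so without repeating a position.

A piece is *blocked* in a direction if an enemy piece stands in that direction at a distance smaller than the load. It then has no move in that direction. The reduction rests on the following observation.

**Lemma 1.** *Suppose that White threatens a connecting move along each of two distinct rows, and that Black, to move, can neither capture nor connect. Then Black loses unless they move a piece from one of these rows to the other.*

*Proof.* Any other move leaves one of the two rows unchanged, as well as all white pieces. White connects along that row. ∎

### 2.1 Counter games

A *program* $\Pi$ acts on $k\geq 1$ counters with values in $\mathbb N$. Each instruction is of one of the following kinds:

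- increment counter $j$ and go to instruction $q$;
- test counter $j$: if it is zero go to $q_0$, and otherwise decrement it and go to $q_1$;
- let White, or let Black, choose between going to $q_0$ and going to $q_1$;
- accept, or reject.

A *counter game* consists of a program and initial counter values. Play starts at the first instruction, and White wins if it reaches an accepting instruction. The game is *$N$-bounded* if no counter exceeds $N$ in any play. If White has no winning strategy, then Black has a strategy that avoids acceptance forever.

Minsky proved that there is a fixed program with two counters and no choice instructions for which the set of $t$ such that $(t,0)$ is accepted is RE-complete, that is, complete among recursively enumerable sets [8].

For the rest of Section 2, we work on $\mathbb Z^2$ and fix a counter game that either is $N$-bounded or has $k=2$.

### 2.2 Memory gadgets

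Memory gadgets consist of black pieces, some of which we call *mobile*. For now, we assume that each gadget is *isolated*: the non-horizontal lines through its mobile pieces contain no piece from outside the gadget.

An *order* on row $y$ is a triple $(y,\alpha,\beta)$. It prescribes $\alpha$ mobile pieces on row $y+1$ and $\beta$ mobile pieces on row $y-1$. The order is *ready* if both numbers are correct and *void* if both are wrong. Black *obeys* a ready order by moving a mobile piece from one of the two rows to the other. This requires a non-horizontal line of load 2, and it makes the order void.

**The switch gadget.** A switch on row $y$ has one mobile piece, which is either *down* at $(X,y-1)$ or *up* at $(X,y+1)$. A second piece, the *anchor*, stands at $(X,y+4)$. The column has load 2, and the two diagonal lines through the mobile piece have load 1. Thus the orders $\mathsf{raise}=(y,0,1)$ and $\mathsf{lower}=(y,1,0)$ can each be obeyed in exactly one way when ready.

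**The selector gadget.** The selector consists of two isolated switches on row 1. At rest, one is up and the other is down. Black obeys $\mathsf{choose}=(1,1,1)$ by putting both up or both down. One of the orders $\mathsf{first}=(1,2,0)$ and $\mathsf{second}=(1,0,2)$ is then ready, and the other is void. Obeying the ready one returns the selector to rest.

**The crawler gadget.** Counter $j$ is held by three mobile pieces $A,B,C$. We write $\langle x,\ell\rangle$ for the cell $(X_j+2x,\,24j+2\ell)$ and call $\ell$ its *level*. The number $X_j$ is chosen later. Piece $A$ uses levels 0 to 2, piece $B$ uses levels 3 and 4, and piece $C$ uses levels 6 to 8. A fourth black piece, the *marker*, stands at $\langle-8,10\rangle$.

Table 1 defines formations $F_0,\dots,F_9$. We extend them to all integer indices by letting $F_{i+10}$ be $F_i$ with 2 added to each coordinate $x$. The value $z$ is represented by $F_{10z}$. One unit of the counter is therefore a shift by four cells.

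| $i$ | $A$ | $B$ | $C$ | pairs on a common line |
|---|---|---|---|---|
| 0 | ⟨2,2⟩ | ⟨0,4⟩ | ⟨4,8⟩ | AB, BC |
| 1 | ⟨2,2⟩ | ⟨1,3⟩ | ⟨4,8⟩ | AB |
| 2 | ⟨3,1⟩ | ⟨1,3⟩ | ⟨4,8⟩ | AB |
| 3 | ⟨4,0⟩ | ⟨1,3⟩ | ⟨4,8⟩ | AB, AC |
| 4 | ⟨4,1⟩ | ⟨1,3⟩ | ⟨4,8⟩ | AC |
| 5 | ⟨4,2⟩ | ⟨1,3⟩ | ⟨4,8⟩ | AC |
| 6 | ⟨4,2⟩ | ⟨1,3⟩ | ⟨4,7⟩ | AC |
| 7 | ⟨4,2⟩ | ⟨1,3⟩ | ⟨4,6⟩ | AC, BC |
| 8 | ⟨4,2⟩ | ⟨1,3⟩ | ⟨5,7⟩ | BC |
| 9 | ⟨4,2⟩ | ⟨1,3⟩ | ⟨6,8⟩ | BC |

*Table 1. The crawler. The line AB is always an antidiagonal, BC a diagonal, and AC a column.*

For a piece on level $\ell$, the symbol $\uparrow$ denotes the order $(24j+2\ell+1,0,1)$, and $\downarrow$ denotes $(24j+2\ell-1,1,0)$. Starting from levels 2, 4 and 8, we use five sequences of orders:

- $\mathsf{inc}$ is B↓ A↓ A↓ A↑ A↑ C↓ C↓ C↑ C↑ B↑;
- $\mathsf{dec}$ is B↓ C↓ C↓ C↑ C↑ A↓ A↓ A↑ A↑ B↑;
- $\mathsf{zero}$ is the first six orders of $\mathsf{dec}$, followed by B↑;
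- $\mathsf{pos}$ is the first seven orders of $\mathsf{dec}$, followed by B↑;
- $\mathsf{mate}$ is B↓ A↓ C↓.

The levels reached do not depend on how Black obeys. Hence each symbol stands for a definite order, which is ready when its turn comes.

**Lemma 2.** *Let a crawler have value $z\ge0$.*

1. *Black can obey all of $\mathsf{inc}$, and doing so produces the value $z+1$.*
2. *If $z>0$, Black can obey all of $\mathsf{dec}$, and doing so produces the value $z-1$.*
3. *Black can obey all of $\mathsf{zero}$ if and only if $z=0$, and all of $\mathsf{pos}$ if and only if $z>0$.*
4. *Black cannot obey all of $\mathsf{mate}$.*

*Proof.* The only line through the marker that meets a formation $F_i$ with $i\ge-7$ is the antidiagonal $x+\ell=2$. It contains no mobile piece for $i\geq0$, only $B$ for $-6\le i\le-1$, and both $A$ and $B$ for $i=-7$. In the plays below, the marker therefore affects only the last order of $\mathsf{zero}$ and of $\mathsf{pos}$. For every other order, Black has one reply for each pair of Table 1 containing the ordered piece. We write indices relative to $10z$.

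(1) Black can obey by passing through $F_1,\dots,F_{10}$. There are three opportunities to deviate.

- At the first order, Black may go to $F_{-1}$. Then A↓ is impossible.
- At the fourth, Black may go from $F_3$ to $F_2$. The next order forces $F_1$, where C↓ is impossible.
- At the eighth, Black may go from $F_7$ to $F_6$. The next order forces $F_5$, where B↑ is impossible.

(2) Black can obey by passing through $F_{-1},\dots,F_{-10}$. Again there are three deviations.

- At the first order, Black may go to $F_1$. Then C↓ is impossible.
- At the fourth, Black may go from $F_{-3}$ to $F_{-2}$. The next order forces $F_{-1}$, where A↓ is impossible.
- At the eighth, Black may go from $F_{-7}$ to $F_{-6}$. The next order forces $F_{-5}$, where B↑ is impossible.

(3) The analysis of the first seven orders of $\mathsf{dec}$ is also valid for $z=0$. Black can obey six of them only by reaching $F_{-6}$, and seven only by reaching $F_{-7}$. In both formations, the column and the diagonal of $B$ have load 1. In $F_{-6}$, its antidiagonal has load 2 if $z=0$ and load 1 otherwise. In $F_{-7}$, it has load 3 if $z=0$ and load 2 otherwise.

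(4) Obeying the first two orders leads to $F_2$, where C↓ is impossible. ∎

### 2.3 Flowcharts

We next turn $\Pi$ into a directed graph, its *flowchart*. An $(i,o)$-vertex has in-degree $i$ and out-degree $o$. Some $(1,1)$-vertices carry an order, and a sequence of orders is represented by a path of such vertices. A *fork* is a $(1,2)$-vertex, and a *sink* is a $(1,0)$-vertex. Discard the instructions to which no chain of jumps leads, and translate the others as follows.

- An increment becomes $\mathsf{inc}$ on the relevant crawler.
- A choice by White becomes a fork.
- A choice by Black becomes $\mathsf{choose}$, followed by a fork whose branches begin with $\mathsf{first}$ and $\mathsf{second}$.
- A test begins with a choice by Black, read as a claim that the counter is zero or positive. The claim "zero" leads to a fork between $q_0$ and the sequence $\mathsf{zero}$ followed by a sink. The claim "positive" leads to a fork between $\mathsf{dec}$ followed by $q_1$, and $\mathsf{pos}$ followed by a sink. The two branches ending in sinks are called *challenges*.
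- Acceptance becomes $\mathsf{mate}$ followed by a sink. Rejection becomes a sink.

Replacing a test by a claim and a challenge is a standard device in reductions from counter machines to games.

Add a $(0,1)$-vertex leading to the first instruction, and merge the jumps to each instruction through $(2,1)$-vertices. Finally, subdivide every edge with a $(1,1)$-vertex carrying no order. The graph now has no loops, and each edge has at most one endpoint that carries an order or has degree 3.

In the *order game*, a token starts on the edge leaving the $(0,1)$-vertex. The selector is at rest and the crawlers hold the initial values. White repeatedly moves the token across the vertex at the end of its edge, onto an outgoing edge. If that vertex carries an order, White may cross only when the order is ready, and Black must then obey. White wins if and only if Black is at some point unable to obey.

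**Lemma 3.** *If White wins the counter game, then White has a winning strategy in the order game. Otherwise, Black has a strategy that never loses it. Under these strategies, every order reached by the token is ready or void. In the $N$-bounded case, all crawler pieces also stay on cells $\langle x,\ell\rangle$ with $-8\le x\le 2N+4$.*

*Proof.* In the first case, White follows a winning strategy of the counter game and challenges exactly the false claims. By Lemma 2, Black loses after an incorrect counter update or a false claim. If neither occurs, play reaches $\mathsf{mate}$ and Black loses there.

In the second case, Black follows a strategy avoiding acceptance, makes true claims and updates the counters correctly. By Lemma 2, Black survives any challenge, after which the token is stuck before a sink.

In both cases the crawlers follow a play of the counter game, possibly ended by one challenge or one sequence that Black fails to obey. The bound on $x$ follows from Table 1. The only order that can be reached without being ready is the one among $\mathsf{first}$ and $\mathsf{second}$ that Black did not select, and it is void. ∎

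### 2.4 Control gadgets

Let the flowchart have vertices $1,\dots,m$ and $e$ edges. Put

$$L=10m+30,\qquad h=24k+30,\qquad H=(e+1)h.$$

Vertex $i$ is represented by the antidiagonal $x+y=4Li$, called its *lane*. The *offset* of a cell $(x,y)$ from this lane is $x+y-4Li$.

**Edge rows.** Each edge is represented by a row. We assign the rows using successive unused indices $r=1,2,\dots$

- If a vertex carries an order on row $y$, its two edges get the rows $y+rh$ and $y-rh$.
- The edges at a vertex of degree 3 get the rows $rh,(r+1)h,(r+2)h$, which uses three indices. The middle row goes to the incoming edge of a fork, or to the outgoing edge of a $(2,1)$-vertex.
- Each remaining edge gets a row $rh$.

No edge is treated twice, and at most $e$ indices are used. The edge rows lie in $[-H,H]$. They are at distance at least 10 from each other and from the interval $[0,24k+20]$, which contains the rows of the selector and the crawlers. Each edge receives its own switch on its row, initially down.

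**Stations and tracks.** A *station* is a cell equipped with an order on its row. For an edge from $i$ to $i'$, the intersection of its row with lane $i$ is its *entry* station, and the intersection with lane $i'$ is its *exit* station. They carry respectively the orders $\mathsf{raise}$ and $\mathsf{lower}$ of the edge's switch. If vertex $i$ carries an order on row $y$, then the cell of lane $i$ on row $y$ is a station with that order.

The *tracks* are the edge rows and the lanes with at least two stations. Each track has two or three equally spaced stations. We write $T$ for the spacing of the track under discussion. For an edge row $4L\le T\le4Lm$, and for a lane $10\le T\le 2H$.

The rows directly above and below a station are *threat rows*. No station lies on a threat row. Tracks and threat rows are together called *light* lines.

One white piece, the *runner*, plays the part of the token. It starts on the exit station of the token's initial edge.

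**The body.** White's *body* consists of the following pieces.

- Beside each lane are two *posts*, which fill the offsets $-(L+10)$ and $L+10$ on all rows from $-H-2$ to $4H$.
- For each station on a row $y$, four *arms* fill the cells of rows $y+2$ and $y-2$ whose offset $o$ from the station's lane satisfies $4\le|o|\le L+10$.
- The *spine* fills row $4H$ from the leftmost post to the rightmost post.
- The *tail* fills row $4H+2$ between the antidiagonals of these two posts. It is attached by one piece on row $4H+1$ that prolongs the leftmost post.

The body is connected. It meets light lines only where a post crosses a light row, and where the spine or the tail crosses a lane. No body piece is adjacent to a station.

**The station gadget.** Consider a station with order $(y,\alpha,\beta)$. Put $s=-1$ if $\alpha=2$, and $s=1$ otherwise. The station has two white *jumpers*:

$$\text{on row }y+1\text{ at offset }2-s(L+\alpha),\qquad \text{on row }y-1\text{ at offset }-2-s(L+\beta).$$

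Both offsets have absolute value between $L-2$ and $L+4$, so each jumper touches an arm. The jumpers aim at the offsets $2$ and $-2$, which are marked in Fig. 1.

```
y+2    W W . . . \ . . . W W W W W W
y+1    . . . . . . \ . * . . . . . .
y      . . . . . . . R . . . . . . .
y-1    . . . . . . * . \ . . . . . .
y-2    W W W W W W . . . \ . . . W W
```

*Fig. 1. The runner R on a station, with its lane and the inner ends of the four arms. A jumper landing on a starred cell joins the runner to the body. Black pieces are omitted.*

### 2.5 The cage

Put $D=4L(m+1)+5H$ and call $[-D,D]^2$ the *box*. It contains all white pieces and all intersections of light lines. There are at most $D$ light lines. A line that meets the box and is not light is *heavy*. We add the following black pieces.

**Blockers.** For each body piece on a light line, put black pieces on its two neighbors along that line. The exception is a body piece lying on an edge row between the two stations, which receives no blockers. On each edge row, also put a blocker one cell beyond each station, on the side away from the other station. On each lane that is a track, put a blocker two cells beyond each extreme station.

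Every blocker lies in the box and on exactly one light line. No blocker lies between two stations of a track. On a threat row, the blockers are exactly at the offsets $\pm(L+9)$ and $\pm(L+11)$ from each lane.

**Ballast.** So far a threat row holds at most $7m$ pieces, an edge row at most $6m+2$, and a light lane 7. These counts exclude the runner and the mobile pieces. On each light line, add black pieces on cells with $3D<x\le4D$, until the count is $L$ for a threat row and $T-1$ for a track. There is room because $L,T\le D$.

A threat row now has load $L$ plus its number of mobile pieces. A track has load $T$ when the runner is on it, and $T-1$ otherwise.

**The frame.** Fill every cell with $D<\max(|x|,|y|)\le20D$ that lies on no light line. Seen from a cell of the box, a heavy line has $34D$ cells at distances in $(2D,19D]$. All lie in this ring, and at most $D$ lie on light lines. Hence every heavy line contains at least $33D$ frame pieces, with some on each side of the box. All frame pieces on the line are within distance $21D$ of each of its box cells.

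**Snipers and the trigger.** Let $\Gamma$ be the antidiagonal $x+y=4L+10$. Put a black piece, the *trigger*, on $\Gamma$ in row $100D$. An antidiagonal is *guarded* if it is $\Gamma$ or contains a jumper. Each guarded antidiagonal is heavy and meets the tail at least six cells from either end. Put one black *sniper* on it, to the north-west of this tail piece and at distance $\lambda-1$ from it, where $\lambda$ is the load including the sniper.

The snipers stand between rows $31D$ and $43D$, outside the frame. Of the four lines through a sniper, only the antidiagonal meets the box. If the load of this antidiagonal drops by one, the sniper can capture the tail piece. The trigger is alone on its row, so it can step back and forth indefinitely.

### 2.6 Putting the gadgets together

It remains to choose the columns of the memory gadgets. Put the switches, including the two of the selector, in columns $1000D,1010D,1020D,\dots$, and let $X_1$ be the next number of this progression.

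In the $N$-bounded case, let $X_{j+1}=X_j+4N+10D$. Within the range given by Lemma 3, different switches and crawlers are more than $2D$ columns apart. Their rows lie in $[-D,D]$, so they share no non-horizontal line.

Otherwise $k=2$, and we let $X_2=X_1+1$. Both crawlers use even rows only. Each of $x$, $x-y$ and $x+y$ therefore has one parity on the first crawler and the other parity on the second. They never share a non-horizontal line, and both stay far to the right of the switches.

All remaining pieces lie in $[-100D,100D]^2$, so the memory gadgets are isolated in both cases. Anchors and markers lie on no light line. Every heavy line has load between $33D$ and $41D$.

This completes the position, which we call $P$. White moves first. A position is *quiet* if it differs from $P$ only in the station of the runner and by moves that obeyed orders, and its memory gadgets are still isolated. In a quiet position, a threat row holds at most one mobile piece, or at most two if it belongs to the selector.

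**Lemma 4.** *In a quiet position, White has exactly the following moves, none of which captures. The runner can go to a neighboring station along a track. Each jumper has one move, along its row, to an offset $o$ with $1\le|o|\le4$.*

*A move connects White if and only if it is made by a jumper of the runner's station whose row holds the number of mobile pieces prescribed by that station's order.*

*Proof.* On a heavy line, the frame blocks every white piece in both directions. We need only consider light lines.

A body piece with blockers on both sides is blocked. Any other body piece on a light line lies between the stations of an edge row, at least $L+10$ cells from each. Both end blockers are then within distance $T-L-9$, which is less than the load. So the body cannot move.

The runner moves by $T$ along a track. This takes it to the next station if there is one, and otherwise it is blocked. It remains separated from the body.

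A jumper is blocked in the direction away from its lane, by a blocker at distance at most 11. In the other direction, its path is free up to the far blocker at offset $\pm(L+9)$. Let its station have order $(y,\alpha,\beta)$, and let rows $y+1$ and $y-1$ hold $\alpha'$ and $\beta'$ mobile pieces. The upper and lower jumpers land at the offsets

$$2+s(\alpha'-\alpha)\qquad\text{and}\qquad -2+s(\beta'-\beta).$$

We claim that these lie in $[1,4]$ and $[-4,-1]$ respectively. If $s=-1$, this follows from $(\alpha,\beta)=(2,0)$. If $s=1$, then $\alpha\le1$, which settles the upper jumper. Also $\beta'-\beta\le1$, because $\beta'=2$ occurs only for the selector, where $\alpha\le1$ implies $\beta\ge1$. This settles the lower jumper.

A jumper of another station cannot land next to the runner. For the runner's own station, consult Fig. 1. At absolute offset 1, the jumper touches the runner and no other white piece. At absolute offset 3 or 4, it does not touch the runner. At absolute offset 2, it touches both the runner and an arm, so all white pieces are connected. The last case occurs exactly when the prescribed number for its row is correct. ∎

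**Lemma 5.** *Suppose that Black is to move in a quiet position and that the order of the runner's station is ready. Then Black loses unless they obey it.*

*Proof.* By Lemma 4, White threatens to connect along both rows of the order. We check the other hypotheses of Lemma 1.

Black has several pieces on each side of the empty strip $20D<x<1000D$, and so cannot connect in one move. To exclude captures, we examine each kind of line through the box.

- *Heavy lines.* The load is between $33D$ and $41D$. Blockers, ballast and frame pieces are within distance $21D$ of the white pieces on the line. The trigger and the memory gadgets are at distance at least $99D$. A sniper is blocked by the tail.
- *Light lines, from outside the box.* The load is at most $D$, whereas ballast and mobile pieces are more than $2D$ away from the box.
- *Threat rows, from a blocker.* The load is between $L$ and $L+2$. Comparing offsets, the distance from a blocker to a white piece is at most 13 or at least $2L-21>L+2$.
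- *Edge rows, from a blocker.* Consecutive posts are at most $2L+20$ apart. The first white piece in either direction, if there is one, is within that distance. It blocks the move, since the load is at least $4L-1$.
- *Lanes, from a blocker.* The load is between 9 and $2H$. The spine, the tail and their blockers are within distance 4 of each other, and more than $2H$ away from the stations and end blockers. When the runner is on the lane, the load is $T$, and its distance from an end blocker is $2$, $T+2$ or $2T+2$.

By Lemma 1, Black must move a piece between the two rows, which requires a non-horizontal line of load 2. A blocker on a threat row has none, since its non-horizontal lines are heavy. A ballast piece on a threat row has none either: each of its non-horizontal lines has $2D$ other cells within distance $D$, of which at least $D$ hold frame pieces. The moving piece must therefore be mobile. ∎

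Consider a quiet position with White to move, in which the order of the runner's station is void. We say that White *cheats* by moving a jumper, or by moving the runner to a station whose order is void.

**Lemma 6.** *After White cheats, Black can prevent White from ever connecting.*

*Proof.* By Lemma 4, the cheating move does not connect. We first show that Black can cut the tail.

If a jumper moved, the load of its former antidiagonal has dropped by one. The sniper on that line captures a tail piece.

If the runner moved, Black steps the trigger one cell to the right, which lowers the load of $\Gamma$ by one. The frame and the light lines are unchanged, so White's moves are still those of Lemma 4. None connects, because the runner's order is void. None starts or ends on $\Gamma$, which has offset 10 from the first lane. After White's move, the sniper on $\Gamma$ captures a tail piece.

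From then on, Black only moves the trigger back and forth. The frame remains intact, and no black piece enters, leaves or moves along a light line. For a given jumper, let $\lambda\in[L,L+2]$ be the load of its row and $o$ its landing offset from Lemma 4. We claim that the body never moves, that the runner stays on stations, that each jumper stays on its row at one of the offsets $o-\lambda,\ o,\ o+\lambda$, and that White never captures.

These three offsets are nonzero and have absolute value at most $L+6$. Their cells thus lie on no track, and strictly between the blockers at $\pm(L+9)$. As long as the claim holds, each threat row keeps its load, and each track has load $T$ or $T-1$ as before. The arguments of Lemma 4 then apply to the body and the runner. A jumper can move only between its three cells, since a further move outward is blocked at distance at most 13. The claim follows by induction.

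No white piece ever comes next to the severed right part of the tail, so White never connects. ∎

**Lemma 7.** *White can force a win from $P$ if and only if White wins the counter game.*

*Proof.* A quiet position *represents* a state of the order game with the token on edge $f$ if the runner is on the exit of $f$, all edge switches are down, the selector and crawlers agree with that state, and White is to move. The runner's order is then void. The position $P$ represents the initial state.

We follow play from such a position, assuming that White does not cheat and that the strategy of Lemma 3 is in use. The memory gadgets then stay isolated. By Lemma 4, White has two kinds of move.

First, the runner may move along its lane. If the vertex carries no order, the runner reaches the entry of an outgoing edge $f'$, and every outgoing edge is available. If the vertex carries an order, the runner reaches the station of that order. The order is not void, so it is ready by Lemma 3, and Black obeys or loses by Lemma 5. Returning to the exit of $f$ would now be cheating, since the switch of $f$ is down. The runner therefore continues to the entry of the outgoing edge $f'$.

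At the entry of $f'$, Black must raise the switch of $f'$, and can do so. A neighboring station on the lane is either the exit of another edge, whose switch is down, or the station of the order that Black obeyed just before. Its order is void in both cases. So the runner proceeds to the exit of $f'$, and Black must lower the switch. The position now represents the order game after one move.

Second, the runner may go back along its row to the entry of $f$. Black raises the switch of $f$. The selector and crawlers have not changed since the token arrived on $f$, so the preceding paragraph applies again. The runner returns to the exit of $f$, and the original position is restored.

If White wins the counter game, White can thus carry out the winning strategy of Lemma 3, and connects as soon as Black fails to obey. Otherwise, Black follows the strategy of Lemma 3 and obeys every order. As long as White does not cheat, the runner's order is void at each of White's turns, and no move connects. If White cheats, Lemma 6 applies. ∎

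**Theorem 1.** *There are a Lines of Action position on $\mathbb Z^2$ with finitely many pieces, and three black pieces in it, with the following property. The set of $t\in\mathbb N$ such that White, moving first, can force a win after these three pieces are shifted $4t$ cells to the right is RE-complete.*

*In particular, deciding whether White can force a win on the infinite board is RE-complete, and hence undecidable, for a fixed number of pieces.*

*Proof.* Each position has finitely many moves. By König's lemma, White can force a win if and only if White can do so within some finite number of moves. The winning positions are therefore recursively enumerable.

For hardness, apply Lemma 7 to Minsky's program with initial values $(t,0)$. Only the three mobile pieces of the first crawler depend on $t$. ∎

It follows that no computable function of $t$ bounds the number of moves White needs to win the winnable positions of this family.

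## 3 Finite Boards

In the $N$-bounded case, the strategies of Lemma 7 use only cells of the rectangle

$$[-100D,\ X_k+4N+8]\times[-100D,\ 100D].$$

Restricting play to a board that contains this rectangle changes no load and creates no new move. Both strategies therefore remain valid. After a translation, Lemma 7 holds on every $n\times n$ board with $n\ge n_0$, where

$$n_0=4kN+|\Pi|^{O(1)}.$$

The number of pieces depends only on $\Pi$ and is polynomial in $|\Pi|$. Their coordinates can be computed in time polynomial in $|\Pi|$ and $\log N$.

Chandra, Kozen and Stockmeyer proved that, for $s(t)\ge\log t$, alternating space $O(s(t))$ equals deterministic time $2^{O(s(t))}$ [5]. We combine their theorem with the classical simulation of a tape by counters [8], in a form that trades the number of counters against their size.

**Lemma 8.** *Fix an alternating one-tape Turing machine $M$ with $g-1$ tape letters. Given an input on which $M$ stays within $s$ cells, and an integer $b\ge1$, one can construct in time polynomial in $s+b$ a $g^{\lceil s/b\rceil}$-bounded counter game that White wins if and only if $M$ accepts. Its program has size $O(b)$ and depends only on $M$ and $b$.*

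*Proof.* Cut the tape into $b$ blocks of length $\lceil s/b\rceil$. Store each block as two stacks, one holding its letters to the left of the head and one holding the others, with the letters nearest the head on top. Encode a stack as a number in base $g$ with nonzero digits, the top being the least significant digit. An empty stack is then a zero counter.

Pushing and popping amount to multiplication and division by $g$. Each takes a constant number of instructions and one shared auxiliary counter, and all values stay below $g^{\lceil s/b\rceil}$. The current instruction records the state of $M$ and the block containing the head. White makes the existential choices and Black makes the universal ones. The input affects only the initial counter values. ∎

**Theorem 2.** *Consider the problem of deciding whether White can force a win from a given Lines of Action position on an $n\times n$ board.*

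1. *There is a constant $K$ such that the problem with at most $K$ pieces is EXPTIME-complete when $n$ and the coordinates are written in binary.*
2. *For every $d$, there is a constant $K$ such that no deterministic Turing machine solves the problem with at most $K$ pieces in time $O(n^d)$.*
3. *When the board is given cell by cell, the problem is EXPTIME-complete, even if each player has at most the $2(n-2)$ pieces of the standard setup.*

*Proof.* There are at most $2\cdot3^{n^2}$ positions, and $n^{O(K)}$ positions with at most $K$ pieces. Retrograde analysis takes time polynomial in the number of positions. This gives membership in EXPTIME in (1) and (3).

For hardness, let $M$ accept an EXPTIME-complete language in alternating polynomial space $s$. For (1), apply Lemma 8 with $b=1$. The program is fixed, hence so is the number of pieces, and $n_0$ has polynomially many digits. For (3), take $b=s$. The counters are bounded by the constant $g$, so $n_0$ and the number of pieces are polynomial. Choose a polynomial $n\ge n_0$ for which $2(n-2)$ exceeds the number of pieces.

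For (2), we may assume $d\ge3$. By the time hierarchy theorem, some language is decidable in time $2^{O(t)}$ on inputs of length $t$, but not in time $O(2^t)$. It is accepted by an alternating machine in space $ct$, for some constant $c$. Apply Lemma 8 with a constant $b\ge cd\log_2 g$. The number $K$ of pieces does not depend on the input, and

$$N=g^{\lceil ct/b\rceil}\le g\,2^{t/d}.$$

We may thus take $n=O(2^{t/d})$, and the position can be written in either format in time $O(2^t)$. An algorithm running in time $O(n^d)$ would decide the language in time $O(2^t)$, a contradiction. ∎

## 4 Conclusion

A fixed number of Lines of Action pieces can run a universal counter machine. This makes the game undecidable on the infinite board and forces the exponent of endgame analysis to grow with the number of pieces. It also places the $n\times n$ game outside PSPACE unless PSPACE = EXPTIME.

Three questions remain. Our constants are very large, mostly because of the frame, and we do not know how few pieces suffice for undecidability. Theorem 2 shows that the exponent for $K$ pieces is unbounded, but not that it is linear in $K$, as it is for retrograde analysis. Finally, we have not shown that our positions can arise from the standard setup, and the outcome of that setup on large boards is unknown to us.

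## References

1. A. Adachi, S. Iwata, T. Kasai. Some combinatorial game problems require $\Omega(n^k)$ time. *Journal of the ACM* 31(2):361–376, 1984.
2. É. Bonnet, F. Jamain, A. Saffidine. Havannah and TwixT are PSPACE-complete. arXiv:1403.6518, 2014.
3. É. Bonnet, F. Jamain, A. Saffidine. On the complexity of connection games. *Theoretical Computer Science* 644:2–28, 2016.
4. D. Brumleve, J. D. Hamkins, P. Schlicht. The mate-in-$n$ problem of infinite chess is decidable. In *How the World Computes*, LNCS 7318, 78–88, 2012.
5. A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *Journal of the ACM* 28(1):114–133, 1981.
6. *A Counter Machine in Infinite Chess with Finitely Many Pieces.* Preprint, arXiv:2612.44167.
7. A. S. Fraenkel, D. Lichtenstein. Computing a perfect strategy for $n\times n$ chess requires time exponential in $n$. *Journal of Combinatorial Theory, Series A* 31(2):199–214, 1981.
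8. M. L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
9. S. Reisch. Hex ist PSPACE-vollständig. *Acta Informatica* 15:167–191, 1981.
10. S. Sackson. *A Gamut of Games.* Random House, 1969.
11. M. H. M. Winands. $6\times6$ LOA is solved. *ICGA Journal* 31(4):234–238, 2008.
12. M. H. M. Winands, Y. Björnsson, J.-T. Saito. Monte Carlo Tree Search in Lines of Action. *IEEE Transactions on Computational Intelligence and AI in Games* 2(4):239–250, 2010.
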